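\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\ind}{\mathbb I}
\newcommand{\hv}{\hat v}

\begin{document}
\title{Hiding the Rumor Source at Half the Speed of Flooding on Every Transitive Graph of Exponential Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A snapshot of the users who have received a message can reveal who wrote it. Fanti, Kairouz, Oh, Ramchandran and Viswanath showed that on a regular tree this can be prevented at half the speed of flooding: under their adaptive diffusion protocol, the adversary does asymptotically no better than guessing a random recipient. We prove that such perfect obfuscation is achievable at asymptotically half the speed of flooding on every vertex-transitive graph of exponential growth, whatever its cycle structure. If balls grow at rate $\lambda>1$, our protocol almost surely reaches $N_T\geq\lambda^{T/2-o(T)}$ users by time $T$, while the conditional probability of detection is $(1+o(1))/N_T$. The constant $1/2$ is optimal on every hyperbolic graph in this class, and the result fails on a tree with only two orbits of nodes. On regular trees we also determine the exact tradeoff between spreading and detection at higher speeds, which answers a question of Fanti et al.
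\end{abstract}

\section{Introduction}

Removing the author's name from a message does not make the author anonymous. Messages travel along the edges of a contact network, and under ordinary forwarding the author lies near the center of the set of recipients. A platform can distort this set by delaying some transmissions. We ask how much delay is needed before the set carries essentially no information about which of its members wrote the message.

\medskip\noindent{\bf Adversaries.}
We study the snapshot adversary of \cite{spy,hiding}. It knows the contact network $G=(V,E)$, the protocol and the elapsed time $T$. It observes the set $V_T$ of infected nodes and outputs a possibly randomized estimate $\hv$ of the source $v^*$. We write $N_T=|V_T|$.

\medskip\noindent{\bf Spreading models.}
A \emph{spread} from $v^*$ is a sequence $\{v^*\}=V_0\subseteq V_1\subseteq\cdots$ in which every node of $V_{t+1}\setminus V_t$ has a neighbor in $V_t$. A \emph{protocol} assigns a random spread to each possible source. The fastest protocol is flooding, which infects the ball $B(v^*,T)$. Guessing a random infected node succeeds with probability $1/N_T$, so a detection probability of $(1+o(1))/N_T$ is called \emph{perfect obfuscation}.

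The main theorem of \cite{hiding} shows that on the $d$-regular tree, $d\geq3$, adaptive diffusion achieves perfect obfuscation with $N_T$ of order $(d-1)^{T/2}$. It also shows that the maximum likelihood (ML) estimate misses the source by at least $\frac{d-1}{d}\cdot\frac T2$ hops on average. The proof needs all nodes at a given distance from a center to be interchangeable. Most homogeneous networks do not have this property.

\medskip\noindent{\bf Contributions.}
We introduce \emph{gated diffusion}, which achieves perfect obfuscation on every vertex-transitive graph of exponential growth and is slower than flooding by a factor of at most $2+o(1)$ (Theorem \ref{thm:main}). This class includes the regular tilings of the hyperbolic plane, products of regular trees, and every Cayley graph of every group of exponential growth. The expected error of the adversary is at least $T/2-o(T)$ hops.

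Three further results describe the limits of this theorem. On regular trees, we find the exact minimum detection probability for every ball size between half speed and flooding (Theorem \ref{thm:tree}). On hyperbolic transitive graphs, we find the exponents of the same tradeoff, and conclude that the factor $2$ cannot be reduced (Proposition \ref{pro:tradeoff}). Finally, on a tree with two orbits of nodes, perfect obfuscation is incompatible with exponential spreading (Proposition \ref{pro:orbits}).

\medskip\noindent{\bf Related work.}
Shah and Zaman \cite{SZ} showed that the source of an ordinary diffusion on a regular tree can be found with constant probability. Adaptive diffusion, and the device of a moving virtual source, are due to \cite{spy,hiding}. Besides regular trees, \cite{hiding} obtains perfect obfuscation on the square grid. It also states that faster spreading on regular trees is achievable with the exponents of Proposition \ref{pro:tradeoff}(a), and leaves the fundamental limit open. Luo, Tay and Leng \cite{LTL} maximize the infection size on a tree subject to a prescribed distance between the source and the Jordan center. The same geometric constraint underlies our converse bounds.

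R\'acz and Richey \cite{RR} analyze adaptive diffusions on regular trees under independent observations and under local spreading requirements. M\"odinger, Lorenz and Hauck \cite{MLH} adapt the protocol to peer-to-peer networks using a fitted model of hop distances. Goenka, Keevash and Przyby\l owski \cite{GKP} study source detection on transitive graphs when the spread is a simple random walk. We know of no earlier protocol with perfect obfuscation and exponential spreading on all transitive graphs of exponential growth.

Two of our tools are classical. The use of a geodesic tree to capture the growth rate of a Cayley graph goes back to Lyons \cite{Lyons}. Size-biasing a random tree along a spine is familiar from \cite{LPP}.

\medskip\noindent{\bf Organization.}
Section \ref{sec:protocol} defines the protocol. Section \ref{sec:results} states the results, Section \ref{sec:future} lists open questions, and Section \ref{sec:proofs} contains the proofs.

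\section{Gated diffusion}\label{sec:protocol}

Unless stated otherwise, $G$ is connected, locally finite and vertex-transitive, with hop distance $\delta$ and a fixed node $o$. Let $\beta(r)$ and $\sigma(r)$ count the nodes at distance at most $r$ and exactly $r$ from $o$. By submultiplicativity, $\lambda=\lim_r\beta(r)^{1/r}$ exists and $\beta(r)\geq\lambda^r$ for integers $r\geq0$. We assume exponential growth, that is, $\lambda>1$.

The difficulty is that exponential growth requires many times at which a constant fraction of the snapshot has only just been infected. Almost all of those nodes must be plausible sources too. We therefore divide the infection into blocks and give each block a geometrically distributed head start. By memorylessness, a block that is still growing looks like a finished block that drew a smaller head start. Only blocks that are far behind can be recognized as unfinished, and these hold a negligible share of the nodes.

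We first construct a \emph{planted spread}, meaning a random source in a finite set together with a random spread from it. We then move the planted source onto the actual one.

\medskip\noindent{\bf Gates.}
Put $\rho=\lambda^{0.6}$ and $\theta=\lambda^{0.8}$, and let $\lambda^{0.9}\leq\mu<\lambda$. The sequence $\sigma(n)/\mu^n$ is unbounded, so it has infinitely many record times. Hence there are arbitrarily large $n$ with
\begin{equation}\label{eq:record}
\sigma(n-h)\leq\mu^{-h}\sigma(n)\qquad(0\leq h\leq n).
\end{equation}
Fix such an $n$ and a breadth-first spanning tree of $B(o,n)$ rooted at $o$. The \emph{height} of a node is $h(u)=n-\delta(o,u)$, and ``above'' means toward $o$ in this tree.

A \emph{gate} is a node $x\neq o$ of height $k^2$ for an integer $k\geq1$. We set $J_x=\lceil\sqrt k\,\rceil$. The next gate above $x$, if there is one, is denoted by $x^+$, and $x$ is a \emph{child gate} of $x^+$. Let $g(u)$ be the lowest gate on the path from $u$ to $o$, with $u$ included. The \emph{block} of a gate $z$ consists of $z$ and its descendants. It is the disjoint union of the \emph{cell} $\{u:g(u)=z\}$ and the blocks of the child gates of $z$.

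\medskip\noindent{\bf Budgets.}
A \emph{configuration} $\omega$ consists of an integer $b(o)$ and an integer \emph{head start} $\eta_x$ for every gate $x$. Let $\xi_x=\max(J_x-\eta_x,0)$ at gates, and $\xi_u=0$ at other nodes. Define
\[
b(u)=b(\text{parent of }u)-1-\xi_u,\qquad S=\{u:b(u)\geq0\},\qquad D(u)=\min\{h(u),b(u)\}.
\]
We call $b(u)$ the \emph{budget} of $u$. Note that $u\in S$ if and only if $D(u)\geq0$, and that
\begin{equation}\label{eq:D}
D(u')-D(u)\geq h(u')-h(u)\qquad\text{whenever $u'$ is above $u$.}
\end{equation}
Let $\Q$ be the law under which the coordinates of $\omega$ are independent, with $\Q(b(o)\geq j)=\theta^{-j}$ and $\Q(\eta_x\geq j)=\rho^{-j}$ for integers $j\geq0$. We draw the configuration and the planted source $v$ from
\[
\prob(\omega,v)=\frac{\Q(\omega)\,\ind(v\in S)}{Z},\qquad Z=\E_\Q|S|.
\]
The path from $v$ to $o$ is the \emph{spine}.

\medskip\noindent{\bf Schedule.}
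The \emph{lag} of a gate $z$ at time $t$ is $s_t(z)=\max\{2D(z^+)-t,0\}$, or $0$ if $z^+$ does not exist. The \emph{lagged configuration} $\omega_t$ is obtained from $\omega$ as follows: for every spine gate $z$ and every child gate $x$ of $z$ off the spine, replace $\eta_x$ by $\eta_x-s_t(z)$. Head starts may become negative. Let $b_t$ denote the budgets in $\omega_t$. The function $D$ and the lags are always computed in $\omega$. Writing $u\wedge v$ for the lowest common ancestor, set
\begin{equation}\label{eq:Vt}
r(u)=D(u\wedge v)+h(u\wedge v)-h(u),\qquad V_t=\{v\}\cup\{u:\ b_t(u)\geq0,\ r(u)\leq t\}.
\end{equation}

\begin{lemma}\label{lem:legal}
The sets in \eqref{eq:Vt} form a spread from $v$.
\end{lemma}
(Proof in Section \ref{sec:pf_lemmas})

\medskip\noindent{\bf Moving the source.}
A protocol is \emph{invariant}, and an estimator is \emph{equivariant}, if it commutes in law with the automorphisms of $G$. For an invariant protocol, the ML estimator with uniform tie-breaking is equivariant. Equivariance expresses that the adversary has no prior knowledge of the source. It excludes rules such as ``always answer $o$''.

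For a planted spread and an automorphism-invariant function $\varphi\geq0$ of finite node sets, define
\[
R_T(\varphi)=\sum_A\varphi(A)\max_u\prob(v=u,\ V_T=A).
\]

\begin{lemma}\label{lem:transfer}
Given a sequence of planted spreads, indexed by $i$, there is an invariant protocol such that
\[
\E\big[\varphi(V_T)\,\ind(\hv=v^*)\big]\leq\limsup_{i\to\infty}R^{(i)}_T(\varphi)
\]
for all $T$, all $\varphi$ and all equivariant $\hv$. A lower bound on $N_T$ that holds surely for all the planted spreads also holds for this protocol.
\end{lemma}
(Proof in Section \ref{sec:pf_lemmas})

\emph{Gated diffusion} is a protocol obtained by applying Lemma \ref{lem:transfer} to the construction above, along a sequence with $\mu_i\to\lambda$ and $n_i\to\infty$.

\section{Snapshot-based adversarial model}\label{sec:results}

The \emph{shape} of a snapshot is its orbit under the automorphisms of $G$. For an invariant protocol, define the random variable
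\[
p_T=\max_{\hv\text{ equivariant}}\prob\big(\hv=v^*\mid\text{shape of }V_T\big).
\]
On the orbit of a set $A$, it suffices to optimize over probability vectors on $A$ that are invariant under the stabilizer of $A$. This can be done separately for each shape, so a single estimator attains all the maxima. Random guessing shows that $p_T\geq1/N_T$.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Suppose the contact network is a connected, locally finite, vertex-transitive graph with growth rate $\lambda>1$, and a node $v^*$ spreads a message by gated diffusion. There are constants $c,C>0$, depending only on $G$, such that the following hold.
\begin{itemize}
\item[$(a)$] Almost surely, for all sufficiently large $T$,
\[
N_T\geq\lambda^{T/2}e^{-CT^{3/4}}.
\]
\item[$(b)$] For every $T\geq1$ and every equivariant estimator, including the ML estimator,
\begin{equation}\label{eq:mainb}
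\prob(\hv=v^*)\leq\lambda^{-T/2}e^{CT^{3/4}}\qquad\text{and}\qquad\E[N_T\,p_T]\leq1+Ce^{-cT^{1/4}}.
\end{equation}
Almost surely, for all sufficiently large $T$,
\begin{equation}\label{eq:perfect}
\frac1{N_T}\leq p_T\leq\frac{1+e^{-cT^{1/4}}}{N_T}.
\end{equation}
\item[$(c)$] Uniformly over equivariant estimators, $\E[\delta(\hv,v^*)]\geq T/2-o(T)$.
\end{itemize}
\end{theorem}
(Proof in Section \ref{sec:pf_main})

Flooding infects $\lambda^{T+o(T)}$ nodes, so gated diffusion almost surely reaches $N$ nodes within $2+o(1)$ times the flooding time. The protocol does not depend on when the snapshot is taken. The proof also gives \eqref{eq:perfect} with $\E[p_T\mid N_T]$ in place of $p_T$, which matches the conditioning used in \cite{hiding}.

The generality costs a subexponential factor in $(a)$, and \eqref{eq:perfect} is an almost sure statement rather than one about every possible snapshot. On regular trees, the next result has neither loss.

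\subsection{Faster Spreading}

Consider the $d$-regular tree with $d\geq3$. For $r\in\{0,\frac12,1,\ldots\}$, let $M(r)$ count the nodes within distance $r$ of a node if $r$ is an integer, and of an edge midpoint otherwise. Thus, for integers $j\geq0$,
\[
M(j)=\frac{d(d-1)^j-2}{d-2},\qquad M(j+\tfrac12)=\frac{2(d-1)^{j+1}-2}{d-2}.
\]

\begin{theorem}\label{thm:tree}
Suppose the contact network is the $d$-regular tree with $d\geq3$.
\begin{itemize}
\item[$(a)$] Under every invariant protocol, $p_T\geq1/M(T-r)$ whenever $N_T\geq M(r)$.
\item[$(b)$] Let $r_0=0$ and $r_{T+1}-r_T\in\{\frac12,1\}$ for all $T$. There is an invariant protocol with $N_T=M(r_T)$ and $p_T=1/M(T-r_T)$ at all times.
\end{itemize}
\end{theorem}
(Proof in Section \ref{sec:pf_tree})

This gives the fundamental limit asked for in \cite{hiding}. With $r_T=T/2$ we get $p_T=1/N_T$ exactly, while adaptive diffusion gives $1/(N_T-1)$ at even times.

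The exponents of this tradeoff extend beyond trees. Recall that $G$ is \emph{hyperbolic} if there is a constant $\Delta$ such that all nodes $u,x,a,a'$ satisfy
\begin{equation}\label{eq:hyp}
\delta(u,x)+\delta(a,a')\leq\max\{\delta(u,a)+\delta(x,a'),\ \delta(u,a')+\delta(x,a)\}+\Delta.
\end{equation}

\begin{propo}\label{pro:tradeoff}
Let $G$ be as in Theorem \ref{thm:main}.
\begin{itemize}
\item[$(a)$] For each $\alpha\in[\frac12,1]$, some invariant protocol has $N_T\geq\lambda^{\alpha T}$ and $\E[p_T]\leq\lambda^{2-(1-\alpha)T}$ for all $T$.
\item[$(b)$] If $G$ is hyperbolic, every invariant protocol has $p_T\geq N_T\lambda^{-T-o(T)}$, where the error term depends only on $G$. In particular, $N_Tp_T\to1$ forces $N_T\leq\lambda^{T/2+o(T)}$.
\end{itemize}
\end{propo}
(Proof in Section \ref{sec:pf_tradeoff})

Both converse bounds come from one estimator that ignores the protocol, so they also apply to protocols that are not invariant.

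\subsection{Irregular Trees}

Attach a pendant node to every node of the $d$-regular tree, $d\geq3$. The resulting tree has exponential growth and two orbits, the \emph{core} nodes and the \emph{pendant} nodes. The orbits are matched to each other, so we model an unknown source as belonging to each with probability $1/2$. We define $p_T$ as before.

\begin{propo}\label{pro:orbits}
On this tree, if an invariant protocol satisfies $N_T\to\infty$ and $N_Tp_T\to1$ in probability, then $\E[\log N_T]=o(T)$.
\end{propo}
(Proof in Section \ref{sec:pf_orbits})

Thus transitivity in Theorem \ref{thm:main} cannot be weakened to having finitely many orbits.

\section{Future directions}\label{sec:future}

In gated diffusion the source samples the schedule, using knowledge of the network, and the sampling law is defined by a limit. We make no claim of computational efficiency, and a local implementation would be valuable. It would also be interesting to find the optimal speed on transitive graphs that are not hyperbolic, and to treat graphs of intermediate growth.

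\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Lemmas \ref{lem:legal} and \ref{lem:transfer}}\label{sec:pf_lemmas}

\noindent{\bf Lemma \ref{lem:legal}.}
We have $r(v)=D(v)\geq0$. By \eqref{eq:D}, $r$ increases by at least one along each tree edge directed away from $v$. Hence $V_0=\{v\}$. Lags are nonincreasing in time, so $b_t\leq b_{t+1}\leq b$ and $V_t\subseteq V_{t+1}$.

A path descending from $o$ contains at most one gate whose head start is modified, namely its first gate off the spine. Lags change by at most one per step, so $b_{t+1}\leq b_t+1$.

Let $u\in V_{t+1}\setminus\{v\}$, and let $u'$ be its tree neighbor toward $v$. Then $r(u')\leq t$. If $u'$ is on the spine, then $b_t(u')=b(u')\geq0$. Otherwise $u'$ is the parent of $u$, and $b_t(u')\geq b_{t+1}(u')-1\geq b_{t+1}(u)\geq0$. In both cases $u'\in V_t$. \hfill$\square$

\medskip\noindent{\bf Lemma \ref{lem:transfer}.}
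For each node $u$, fix an automorphism $\gamma_u$ sending $u$ to $o$. Apply $\gamma_v$ to the $i$th planted spread, and then apply an independent Haar-random element of the stabilizer of $o$, which is a compact group. This gives a random spread from $o$ whose law is invariant under the stabilizer.

For equivariant $\hv$, these maps preserve the expectation of $\varphi(V_T)$ times the indicator that $\hv$ equals the source. In the planted spread this expectation is at most $R_T^{(i)}(\varphi)$, for any estimator.

For each $T$ there are only finitely many histories $(V_0,\ldots,V_T)$ from $o$. Along a diagonal subsequence, their probabilities converge for every $T$. The limits are consistent and define a stabilizer-invariant law of a spread from $o$. The expectations above are finite linear combinations of these probabilities, so the bounds pass to the limit. So do sure bounds on $N_T$. Finally, give the source $\gamma o$ the image of the limit law under $\gamma$. This is well defined by invariance under the stabilizer. \hfill$\square$

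\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf_main}

The positive constants $c,C$ may change from line to line. They depend only on $G$, and not on $\mu$, $n$ or $T$. Let $T$ exceed a constant depending on $G$, and let $n$ be so large that every node of height at most $T^2$ has at least two gates above it. Write $s=s_T$, and write $\E[X;F]$ for $\E[X\ind(F)]$. Steps 1--5 prove that the planted spread satisfies
\begin{equation}\label{eq:goal}
R_T(1)\leq\mu^{-T/2}e^{CT^{3/4}},\qquad R_T(|\cdot|)\leq1+Ce^{-cT^{1/4}}.
\end{equation}

\medskip\noindent{\bf Step 1: The position of the source.}
Let $w(u)=\Q(u\in S)$, so that $Z=\sum_uw(u)$. The difference $b(o)-b(u)$ is nonnegative and independent of $b(o)$. Therefore, for integers $j\geq0$,
\begin{equation}\label{eq:w}
\Q(b(u)\geq j)=\theta^{-j}w(u),\qquad w(u)=\theta^{-\delta(o,u)}\prod_x\kappa_x,\qquad\kappa_x=\E_\Q[\theta^{-\xi_x}].
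\end{equation}
The product runs over the gates on the path from $u$ to $o$. Note that $\kappa_x\geq\Q(\eta_x\geq J_x)=\rho^{-J_x}$.

The weight $w(u)$ depends only on $h(u)$; call it $w_h$ at height $h$. Since $\sum_{k^2<h}\lceil\sqrt k\,\rceil\leq2h^{3/4}$, we have $w_h\leq\theta^he^{Ch^{3/4}}w_0$. Also $Z\geq\sigma(n)w_0$. By \eqref{eq:record},
\[
\prob(h(v)=h,\ b(v)\geq j)=\frac{\sigma(n-h)\,w_h\,\theta^{-j}}{Z}\leq(\theta/\mu)^h\,\theta^{-j}e^{Ch^{3/4}}.
\]
We sum over heights, using $\theta/\mu\leq\lambda^{-0.1}$ and $h^{3/4}\leq j^{3/4}+(h-j)^{3/4}$ for $h\geq j$. This gives
\begin{equation}\label{eq:tails}
\prob(D(v)\geq j)\leq C\mu^{-j}e^{Cj^{3/4}},\qquad\prob(h(v)\geq j)\leq Ce^{-cj}.
\end{equation}
Because $N_T\leq\beta(1)^T$, we can fix $K\geq1$, depending only on $G$, such that
\begin{equation}\label{eq:high}
\E[N_T;\ h(v)>KT]\leq C\lambda^{-T}.
\end{equation}

\medskip\noindent{\bf Step 2: A common bound for the likelihoods.}
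Call a gate $z$ \emph{active} if $0\leq2D(z)\leq T<2D(z^+)$. Call a node $u\in S$ \emph{waiting} if $T<2D(g(u))$. An active gate is not waiting. By \eqref{eq:D}, each path to $o$ contains at most one active gate.

Suppose $h(v)\leq KT$ and $v$ is not waiting. Then the highest spine gate $z$ with $2D(z)\leq T$ has $h(z)\leq h(v)+T/2\leq2KT$, and it is active. Define
\[
\psi(u)=\begin{cases}\rho^{s(u)}&\text{if $u$ is an active gate and $h(u)\leq2KT$,}\\ 1&\text{if $u$ is waiting and $h(u)\leq2KT$,}\\ 0&\text{otherwise.}\end{cases}
\]
We claim that for every gate $z$ of height at most $2KT$, every $u$ in its block and every set $A$,
\begin{equation}\label{eq:switch}
\prob(v=u,\ z\text{ active},\ V_T=A)\leq\E\big[\rho^{s(z)};\ v=z,\ z\text{ active},\ V_T=A\big].
\end{equation}

First, if $z$ is an active spine gate, then $V_T$ is determined by $z$ and $\omega_T$. To see this, take $u'$ in the block of $z$ with $b_T(u')\geq0$. Then $D(u')\geq0$, so \eqref{eq:D} gives
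\[
r(u')\leq2D(u'\wedge v)\leq2D(z)\leq T.
\]
Also $b_T(v)\geq0$. Inside the block, therefore, $V_T$ is just $\{b_T\geq0\}$. For $u'$ outside the block, $u'\wedge v=u'\wedge z$, and this spine node has the same budget in $\omega$ and $\omega_T$. So $r(u')$ is also determined by $z$ and $\omega_T$.

Now let $\omega$ be a configuration in which $z$ is active and $u\in S$. If $u$ is in the cell of $z$, then $(\omega,u)$ and $(\omega,z)$ have the same lagged configuration and the same probability. This gives \eqref{eq:switch}.

Otherwise $u$ is in the block of a child gate $x$ of $z$. Form $\omega'$ from $\omega$ by adding $s(z)$ to $\eta_x$. Budgets outside the block of $x$ do not change. Hence $z$ remains active, and the lags of $z$ and of the gates above it remain the same. In particular, $\omega\mapsto\omega'$ is injective and $\prob(\omega,u)=\rho^{s(z)}\prob(\omega',z)$. Every gate $y\neq z$ on the path from $u$ to $z$ has zero lag in $\omega$, because $2D(y^+)\leq2D(z)\leq T$. When the source is $z$, the lag removes from $\eta_x$ exactly what we added. So $(\omega,u)$ and $(\omega',z)$ have the same lagged configuration, and hence the same snapshot. This proves \eqref{eq:switch}.

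Summing \eqref{eq:switch} over $z$, and adding the sources that are waiting or higher than $KT$, yields
\[
\max_u\prob(v=u,\ V_T=A)\leq\prob(h(v)>KT,\ V_T=A)+\E[\psi(v);\ V_T=A].
\]
Together with \eqref{eq:high}, this gives
\begin{equation}\label{eq:reduce}
R_T(1)\leq\E[\psi(v)]+C\lambda^{-T},\qquad R_T(|\cdot|)\leq\E[\psi(v)N_T]+C\lambda^{-T}.
\end{equation}

For a gate $z$ of height $k^2\leq2KT$, we have $D(z^+)-D(z)\leq2k+1+J_z\leq C\sqrt T$. Similarly, $D(g(u))-D(u)\leq C\sqrt T$ when $h(u)\leq2KT$. Hence $\psi\leq e^{C\sqrt T}$, and $\psi(v)>0$ implies $D(v)\geq T/2-C\sqrt T$. By \eqref{eq:tails},
\begin{equation}\label{eq:psi}
\E[\psi(v)]\leq\mu^{-T/2}e^{CT^{3/4}}.
\end{equation}
This proves the first half of \eqref{eq:goal}.

\medskip\noindent{\bf Step 3: The effect of one lag.}
Let $x$ be a child gate of a gate $y$, and let $u$ be in the block of $x$. Write $b^y(u)$ for the budget of $u$ after $\eta_x$ alone is replaced by $\eta_x-s(y)$. For any event $F$ that does not depend on $\eta_x$, we claim that
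\begin{equation}\label{eq:onelag}
\E_\Q\big[\rho^{s(y)};\ F,\ b^y(u)\geq0\big]\leq\Q(F,\ u\in S)+C(\rho/\theta)^{J_x}w(u).
\end{equation}
Condition on all coordinates except $\eta_x$. This fixes $F$ and $s(y)$. For $j\geq0$,
\[
\rho^{s(y)}\,\Q(\eta_x-s(y)=j)=\Q(\eta_x=j).
\]
So the nonnegative values of $\eta_x-s(y)$ contribute exactly $\Q(F,\ u\in S)$.

For $j\geq1$, we have $\rho^{s(y)}\Q(\eta_x-s(y)=-j)\leq\rho^j$. For this value, $b^y(u)\geq0$ means $b(u)+\xi_x\geq J_x+j$. The latter event does not depend on $\eta_x$, and by the computation in \eqref{eq:w} its probability is
\[
\theta^{-J_x-j}\,w(u)/\kappa_x\leq\theta^{-j}(\rho/\theta)^{J_x}w(u).
\]
Since $\sum_{j\geq1}(\rho/\theta)^j<\infty$, the claim follows.

\medskip\noindent{\bf Step 4: The total weight in a block.}
For a gate $y$ with $h(y)\leq4KT$, let $\Psi(y)$ be the sum of $\psi$ over the block of $y$. If $\Psi(y)>0$, then $T<2D(y^+)\leq2h(y^+)$. In that case $s(y)=2D(y^+)-T$ and $h(y)\geq T/3$. We show that
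\begin{equation}\label{eq:Psi}
\Psi(y)\leq\rho^{s(y)}\big(\ind(y\text{ active})+Ce^{-c\sqrt T}\big).
\end{equation}
Assume $\Psi(y)>0$. Since $\rho^2>\lambda$, we have $\beta(\ell)\leq C\rho^{2\ell}e^{-c\ell}$ for all $\ell\geq0$.

Let $z\neq y$ be an active gate in the block, and put $\ell=h(y)-h(z)$. Then $\ell\geq c\sqrt T$. Gaps between consecutive squares increase, so \eqref{eq:D} gives
\[
s(y)-s(z)=2\big(D(y^+)-D(z^+)\big)\geq2\big(h(y^+)-h(z^+)\big)\geq2\ell.
\]
These gates contribute at most $\rho^{s(y)}\sum_{\ell\geq c\sqrt T}\beta(\ell)\rho^{-2\ell}\leq C\rho^{s(y)}e^{-c\sqrt T}$.

Next let $u$ be a waiting node in the block. Then
\[
s(y)/2>D(y^+)-D(g(u))\geq h(y^+)-h(g(u)).
\]
The right side is at least $h(y^+)-h(y)\geq c\sqrt T$. It is also at least $h(y)-h(u)$, because $h(g(u))-h(u)\leq h(y^+)-h(y)$. So if the block has waiting nodes, their number is at most $\beta(s(y)/2)\leq C\rho^{s(y)}e^{-c\sqrt T}$. The only other contribution to $\Psi(y)$ is that of $y$ itself when it is active. This proves \eqref{eq:Psi}.

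\medskip\noindent{\bf Step 5: Counting the infected nodes.}
Suppose $\psi(v)>0$ and $u\in V_T$. By \eqref{eq:D} and \eqref{eq:Vt}, $h(u\wedge v)\leq h(v)+T$. So the spine gate $y=g(u\wedge v)$ has height at most $4KT$. Either $u$ is in the cell of $y$, or $u$ is in the block of a child gate $x$ of $y$. In the second case $x$ is off the spine, by the choice of $y$, and $b^y(u)=b_T(u)\geq0$.

There are at most $C\sqrt T$ spine gates of height at most $4KT$, and each of their cells has at most $\beta(C\sqrt T)$ nodes. Hence the first case covers at most $e^{C\sqrt T}$ nodes. Using the definition of $\prob$ for the second case,
\begin{equation}\label{eq:count}
\E[\psi(v)N_T]\leq e^{C\sqrt T}\,\E[\psi(v)]+\frac1Z\sum_u\sum_y\E_\Q\big[\Psi(y);\ b^y(u)\geq0\big].
\end{equation}
Here $y$ ranges over the gates with $T/3\leq h(y)\leq4KT$ that have a child gate $x$ whose block contains $u$. For these, $J_x\geq cT^{1/4}$.

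Insert \eqref{eq:Psi}. Apply \eqref{eq:onelag} once with $F=\{y\text{ active}\}$ and once with $F$ the sure event. This gives
\[
\E_\Q\big[\Psi(y);\ b^y(u)\geq0\big]\leq\Q(y\text{ active},\ u\in S)+Ce^{-cT^{1/4}}w(u).
\]
For fixed $u$ there are at most $C\sqrt T$ choices of $y$. They lie on one path to $o$, so the events $\{y\text{ active}\}$ are disjoint. The inner sum in \eqref{eq:count} is therefore at most $w(u)(1+C\sqrt Te^{-cT^{1/4}})$. Since $\sum_uw(u)=Z$, the second half of \eqref{eq:goal} follows from \eqref{eq:reduce}, \eqref{eq:psi} and \eqref{eq:count}.

\medskip\noindent{\bf Step 6: Conclusion.}
Apply Lemma \ref{lem:transfer} with $\varphi=1$, and then with $\varphi=|\cdot|$ and the estimator attaining $p_T$. As $\mu_i\to\lambda$, \eqref{eq:goal} gives \eqref{eq:mainb} for large $T$. Increasing $C$ covers all $T\geq1$.

The variable $N_Tp_T-1$ is nonnegative and has mean at most $Ce^{-cT^{1/4}}$. Markov's inequality and the Borel--Cantelli lemma give \eqref{eq:perfect}, with $c$ halved. The same argument applies to $N_T\E[p_T\mid N_T]-1$.

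Random guessing is equivariant, so $\E[1/N_T]\leq\lambda^{-T/2}e^{CT^{3/4}}$. Hence
\[
\prob\big(N_T<\lambda^{T/2}e^{-(C+1)T^{3/4}}\big)\leq e^{-T^{3/4}},
\]
and Borel--Cantelli gives $(a)$.

Finally, if $\hv$ is equivariant, then so is a uniform node of $B(\hv,\ell)$. Therefore
\[
\prob(\delta(\hv,v^*)\leq\ell)\leq\beta(\ell)\,\lambda^{-T/2}e^{CT^{3/4}}.
\]
For $\ell=(\frac12-\epsilon)T$ with fixed $\epsilon>0$, the right side tends to zero. This proves $(c)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:tree}}\label{sec:pf_tree}

\noindent{\bf Lower bound.}
On any graph, the source belongs to $U_T=\{u:V_T\subseteq B(u,T)\}$. Guessing uniformly in $U_T$ is equivariant, so
\begin{equation}\label{eq:feasible}
p_T\geq1/|U_T|.
\end{equation}
On the tree, let $V_T$ have diameter $2r'$, and let $x$ be the midpoint of a path realizing it. Then $\max_{a\in V_T}\delta(u,a)=\delta(u,x)+r'$ for every node or edge midpoint $u$. Hence $N_T\leq M(r')$ and $|U_T|=M(T-r')$. Since $M$ is strictly increasing, $N_T\geq M(r)$ implies $r'\geq r$, and $(a)$ follows.

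\medskip\noindent{\bf Protocol.}
We use a virtual source $v_T$ as in \cite{hiding}, but let it move in half steps, possibly backward. Put $h_T=T-r_T$. We arrange that $v_T$ is uniform among the nodes within distance $h_T$ of $v^*$ if $h_T$ is an integer, and among the edge midpoints within that distance otherwise. The set $V_T$ consists of the nodes within distance $r_T$ of $v_T$.

When $h_T=h$, the number of possible positions is $m(h)$, where for integers $j$
\[
m(j)=M(j),\qquad m(j+\tfrac12)=M(j+1)-1=\tfrac d2\,M(j+\tfrac12).
\]
Set $m(-\frac12)=0$. The required distance $X_h=\delta(v^*,v_T)$ has $\prob(X_h\leq\ell)=m(\ell)/m(h)$ for the nonnegative $\ell\in\{h,h-1,\ldots\}$. For these $\ell$,
\[
\frac{m(\ell-\frac12)}{m(h+\frac12)}\leq\frac{m(\ell)}{m(h)}\leq\frac{m(\ell+\frac12)}{m(h+\frac12)}.
\]
The first inequality holds because $m$ is increasing. For the second, the ratio $m(\ell+\frac12)/m(\ell)$ equals $d-1+1/m(\ell)$ for integer $\ell$ and $1+1/m(\ell)$ otherwise, so it decreases when $\ell$ increases by one. The two inequalities say that the quantile coupling satisfies $|X_{h+1/2}-X_h|=\frac12$.

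If $r_{T+1}=r_T+1$, keep the virtual source in place. Otherwise, use the coupling to draw its next distance given the current one. Then move it half an edge toward $v^*$, or half an edge away from $v^*$ in a uniform direction, accordingly. By symmetry about $v^*$, it has the required law. In both cases the new ball contains the old one and lies within distance $r_T+1$ of $v_T$. So this is a spread, and $N_T=M(r_T)$.

\medskip\noindent{\bf Probability of detection.}
There is only one shape at time $T$. Its stabilizer is transitive on the nodes at each distance $\ell$ from $v_T$, so an equivariant estimator is a mixture of uniform guesses on these spheres. Spheres with $\ell>h_T$ never contain the source. Let $\ell\leq h_T$. If $h_T$ is an integer, the guess succeeds with probability $1/m(h_T)=1/M(h_T)$. Otherwise $\ell=j+\frac12$, and it succeeds with probability
\[
\frac{d(d-1)^j}{m(h_T)}\cdot\frac1{2(d-1)^j}=\frac1{M(h_T)}.
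\]
This proves $(b)$. \hfill$\square$

\subsection{Proof of Proposition \ref{pro:tradeoff}}\label{sec:pf_tradeoff}

For $(a)$, take the tree of Section \ref{sec:protocol} and plant the source uniformly at height $0$. Let $x_t$ be its ancestor at height $j_t=\min\{n,\lfloor(1-\alpha)t\rfloor\}$. Put $A_t=B(x_t,t-j_t)$, a ball in $G$, and $V_t=A_t\cup A_{t-1}$, with $A_{-1}=\emptyset$.

Since $j_{t+2}-j_t\leq1$, we have $A_t\subseteq A_{t+2}$. Also $A_{t+1}\subseteq B(x_t,t-j_t+1)$. So $(V_t)$ is a spread, and $N_T\geq\beta(T-j_T)\geq\lambda^{\alpha T}$. For $T\geq1$ the snapshot is determined by $x_{T-1}$, so \eqref{eq:record} gives
\[
R_T(1)\leq\sigma(n-j_{T-1})/\sigma(n)\leq\mu^{-j_{T-1}}.
\]
Now apply Lemma \ref{lem:transfer} with $\mu_i\to\lambda$ and $n_i\to\infty$.

For $(b)$, let $a,a'\in V_T$ realize the diameter $L\leq2T$ of $V_T$ in the metric $\delta$. Choose a node $x$ within distance $(L+1)/2$ of both. By \eqref{eq:hyp}, every node $u$ satisfies
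\[
\delta(u,x)\leq\max\{\delta(u,a),\delta(u,a')\}-L/2+\Delta+1.
\]
Hence $N_T\leq\beta(L/2+\Delta+1)$ and $|U_T|\leq\beta(T-L/2+\Delta+1)$. For each $\epsilon>0$, it follows that $N_T|U_T|\leq C_\epsilon(\lambda+\epsilon)^T$, where $C_\epsilon$ depends only on $G$ and $\epsilon$. Now use \eqref{eq:feasible}. \hfill$\square$

\subsection{Proof of Proposition \ref{pro:orbits}}\label{sec:pf_orbits}

Let $I_T$ and $L_T$ count the infected core and pendant nodes. Guessing a uniform infected pendant node, when there is one, is equivariant. Given the shape, the source is therefore pendant with probability at most $\min\{1,L_Tp_T\}$. Since $N_Tp_T\to1$ in probability,
\[
\tfrac12\leq\E[\min\{1,L_Tp_T\}]\leq\E[L_T/N_T]+o(1).
\]
Since $N_T\to\infty$ in probability, $I_{T-1}\geq1$ with probability tending to one. On this event, the core neighbor of every pendant node in $V_T$ lies in $V_{T-1}$. For a pendant source this holds because $V_{T-1}$ is connected. Hence $L_T\leq I_{T-1}$ and
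\[
\frac{L_T}{N_T}\leq\frac{I_{T-1}}{I_{T-1}+I_T}\leq\frac12.
\]
The two displays force $(I_T+1)/(I_{T-1}+1)\to1$ in probability. This ratio lies in $[1,d+1]$, so its expected logarithm tends to zero. Summing over time gives $\E[\log(I_T+1)]=o(T)$, and $N_T\leq2(I_T+1)$. \hfill$\square$

\end{document}
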